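\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Eigenvalue Thresholds for Decentralized\\ Biconnectivity Checks in Multi-robot Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot network tolerates the loss of any one member if its graph has no articulation point. Zareh, Sabattini, and Secchi proposed that each of the $n$ robots scale its links by $\epsilon$ and compare the third smallest Laplacian eigenvalue with a threshold that grows like $\sqrt n$. For connected undirected graphs with arbitrary positive weights, we determine the least valid threshold as an explicit function of $n$ and the robot's own link weights. It never exceeds $2\epsilon$ times the robot's weighted degree. We also determine the least threshold for the second smallest eigenvalue and, up to ties, the best monotone test on the whole spectrum. If the weights have a known positive lower bound and $\epsilon$ is below an explicit value, the conditions are necessary as well as sufficient. Extensions to simultaneous failures and to directed graphs are included.
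\end{abstract}

\section{Introduction}
Teams of mobile robots are increasingly operated without a central supervisor. Each robot then acts on what it measures and on what its neighbors transmit, so cooperation depends on the communication graph staying connected. Connectivity can be protected link by link, or through a global quantity such as the second smallest eigenvalue of the Laplacian matrix \cite{zavlanos,sabattini}. The second approach is practical because Laplacian eigenvalues can be estimated by exchanges between neighbors \cite{yang,franceschelli}.

A connected team may still be split by the failure of one robot, called an articulation point. Graphs without such nodes are biconnected. Articulation points can be found by combinatorial algorithms, both centralized \cite{tarjan} and distributed \cite{ahmadi,pritchard}. Eigenvalue conditions are attractive in control because they supply a margin that a motion controller can increase. In \cite{zareh}, Zareh, Sabattini, and Secchi let robot $i$ multiply the weights $a_{ij}$ of its links by a small $\epsilon>0$. Their main theorem states that $i$ is not an articulation point if the resulting Laplacian satisfies
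\begin{equation}\label{eq:old}
\lambda_3(\L^i(\epsilon))>\epsilon\sqrt n\,\Big(\sum_{j}a_{ij}^2\Big)^{1/2}.
\end{equation}
A controller that enforces \eqref{eq:old} is given in \cite{zareh2}. Later work controls the size of the component that survives a failure \cite{murayama1}, and maintains biconnectivity through the second smallest eigenvalue of a perturbed graph \cite{murayama2,restrepo}. In graph theory, Fiedler's argument for vertex cuts \cite{fiedler} gives $\lambda_2(\L^i(\epsilon))\le\epsilon\max_j a_{ij}$ at an articulation point. The relation between $\lambda_2$ and vertex deletion is studied further in \cite{kirkland,krt}. We know of no earlier determination of the best threshold, for either eigenvalue, in terms of $n$ and the weights at the node.

In this paper we find both thresholds for connected undirected graphs. They are the least possible for every $n$, every $\epsilon$, and every choice of weights at the node, when the other weights are unrestricted. A robot computes them by sorting its weights and solving quadratic equations. For a robot with $\Delta$ neighbors, the threshold in \eqref{eq:old} is divided by at least $\sqrt{n/(\Delta+3)}$. The result also shows that \eqref{eq:old} needs a small correction, since it can accept an articulation point that is adjacent to all other nodes. For weights bounded below and an explicit range of $\epsilon$, our conditions are necessary too. We derive them from a description, up to ties, of the best monotone test on the whole spectrum, which holds for any set of failing robots.

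We also treat directed graphs, where the property to be preserved is the existence of a node reachable from all others. Mehta and Schulman \cite{mehta} showed that, without symmetry, the comparison between the spectral gap and the edge expansion of a doubly stochastic matrix loses a factor between $\sqrt n$ and $35n$. For the test on the third eigenvalue, with the perturbation measured by its largest row, we show that the loss is of order exactly $n$.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:problem} formulates the problem. The theorems are in Section \ref{sec:main}, followed by examples in Section \ref{sec:examples} and open questions in Section \ref{sec:concl}. Two technical arguments are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}
The network is a graph $\G$ on $\V=\{1,\ldots,n\}$, $n\ge3$, without self loops. Unless stated otherwise, $\G$ is undirected and connected. Its weights $a_{jl}=a_{lj}$ are positive on edges and zero elsewhere. The Laplacian is $\L=\diag(A\ones)-A$, where $A=[a_{jl}]$, and its eigenvalues are $0=\lambda_1\le\cdots\le\lambda_n$. We write $\ones_U$ for the indicator vector of a set $U$, and $X\succeq Y$ when $X-Y$ is positive semidefinite.

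Let $S\subset\V$ have $k$ nodes, with $1\le k\le n-2$. Deleting $S$ gives the reduced graph $\G^{R_S}$, with Laplacian $\L^{R_S}$. Let $H$ be the $n\times n$ Laplacian of the edges that have an end in $S$, and let $\L_0=\L-H$. Thus $\L_0$ is $\L^{R_S}$ bordered by zeros. Scaling the links at $S$ by $\epsilon>0$ gives the perturbed Laplacian
\[
\L^S(\epsilon)=\L_0+\epsilon H .
\]
For $S=\{i\}$ we write $\G^{R_i}$, $\L^{R_i}$, and $\L^i(\epsilon)$. In that case $\N_i$ is the set of neighbors of $i$, and we abbreviate
\[
a_j=a_{ij},\qquad d=\sum_j a_j,\qquad \bar a=\max_j a_j,
\]
as well as $\Delta=|\N_i|$ and $N=n-1$. We use two standard results.

\begin{lemma}\cite{horn}\label{lem:minmax}
Let $X$ and $Y$ be real symmetric matrices. If $X\succeq Y$, then $\lambda_r(X)\ge\lambda_r(Y)$ for all $r$. If the compression of $X$ to a subspace of dimension $p$ has eigenvalues $\mu_1\le\cdots\le\mu_p$, then $\lambda_r(X)\le\mu_r$ for $r\le p$.
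\end{lemma}

\begin{lemma}\cite{fiedler}\label{lem:path}
A connected graph with $N\ge2$ nodes and unit weights has $\lambda_2\ge2(1-\cos(\pi/N))\ge4/N^2$.
\end{lemma}

\section{Problem Statement}\label{sec:problem}
\begin{definition}
Node $i$ is an \emph{articulation point} if $\G^{R_i}$ is disconnected. The graph $\G$ is \emph{biconnected} if none of its nodes is an articulation point.
\end{definition}

A node with a single neighbor is never an articulation point, so we assume $\Delta\ge2$ for the node being tested in an undirected graph.

\begin{definition}
The \emph{local data} of $S$ are the number $n$ and the weighted edges at $S$, that is, the matrix $H$.
\end{definition}

These are the data that enter the right side of \eqref{eq:old}. As in \cite{zareh}, we take the eigenvalues of $\L^S(\epsilon)$ to be available from a decentralized estimator.

\begin{definition}
Fix the local data and $\epsilon$. A \emph{test} is a rule that accepts or rejects a graph according to the ordered spectrum of $\L^S(\epsilon)$. It is \emph{sound} if it accepts only graphs for which $\G^{R_S}$ is connected. It is \emph{monotone} if an accepted spectrum remains accepted when its entries are increased.
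\end{definition}

Every test that imposes lower bounds on eigenvalues, or on their sums or products, is monotone.

\begin{problem}
Given the local data, find the least sound thresholds for $\lambda_2(\L^i(\epsilon))$ and $\lambda_3(\L^i(\epsilon))$, and the most permissive sound monotone test. Determine when these tests recognize every node that is not an articulation point.
\end{problem}

\section{Main Contribution}\label{sec:main}
The local data do not reveal how the network would fall apart after a failure, but they leave only finitely many possibilities. We proceed as follows.
\begin{enumerate}[a)]
\item We find the largest spectrum compatible with each possibility. This identifies the best monotone test (Theorem \ref{thm:general}).
\item For one node, we identify the extremal possibilities and obtain the two thresholds (Proposition \ref{prop:extremal} and Theorem \ref{thm:main}).
\item We show when the conditions are necessary (Theorem \ref{thm:necessary} and Corollary \ref{cor:biconn}).
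\item We extend the condition on the third eigenvalue to directed graphs (Theorem \ref{thm:directed}).
\end{enumerate}

Partition $\V\setminus S$ into nonempty sets $U$ and $U'$. For $w>0$, let $\G_{U,w}$ consist of the given edges at $S$, together with complete graphs of edge weight $w$ on $U$ and on $U'$. We call $U$ a \emph{split} if $\G_{U,w}$ is connected. For $S=\{i\}$, this means that both $U$ and $U'$ contain a neighbor of $i$.

Let $\W_U\subseteq\R^n$ be the space of vectors that are constant on $U$ and constant on $U'$. Denote the eigenvalues of the compression of $H$ to $\W_U$ by
\[
0=\mu_1(U)\le\cdots\le\mu_{k+2}(U).
\]
They depend only on $U$ and the local data. Part (i) of the next theorem is an application of quotient interlacing \cite{haemers}. Part (ii) shows that nothing is lost by it.

\begin{theorem}\label{thm:general}
Let $\G$ be connected and undirected, let $1\le k=|S|\le n-2$, and let $\epsilon>0$.
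\begin{enumerate}[(i)]
\item The graph $\G^{R_S}$ is connected if, for every split $U$, there is an $r\in\{2,\ldots,k+2\}$ with
\begin{equation}\label{eq:general}
\lambda_r(\L^S(\epsilon))>\epsilon\mu_r(U).
\end{equation}
\item If some sound monotone test accepts $\G$, then the condition in (i) holds with $\ge$ in place of $>$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\G^{R_S}$ is disconnected, and let $U$ be one of its components. Every edge of $\G$ is an edge of $\G_{U,w}$, so $U$ is a split. The matrix $\L_0$ vanishes on $\W_U$. Lemma \ref{lem:minmax} therefore gives
\begin{equation}\label{eq:upper}
\lambda_r(\L^S(\epsilon))\le\epsilon\mu_r(U),\qquad r\le k+2,
\end{equation}
which proves (i).

Now let $U$ be any split, and let $\Pi$ be the orthogonal projection onto $\W_U$. The perturbed Laplacian of $\G_{U,w}$ is $M_w=wK+\epsilon H$, where $K$ is the Laplacian of the two complete graphs with unit weights. We have $\ker K=\W_U$ and $K\succeq I-\Pi$. Write $x=y+z$ with $y=\Pi x$. For $0<\sigma<1$, the Cauchy--Schwarz inequality gives
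\[
x^THx\ge(1-\sigma)\,y^THy-\sigma^{-1}z^THz .
\]
Hence
\[
M_w\succeq(1-\sigma)\epsilon\,\Pi H\Pi+\Big(w-\frac{\epsilon\lambda_n(H)}{\sigma}\Big)(I-\Pi).
\]
Apply Lemma \ref{lem:minmax}, let $w\to\infty$, and then let $\sigma\to0$. Together with \eqref{eq:upper}, this yields
\begin{equation}\label{eq:limit}
\lim_{w\to\infty}\lambda_r(M_w)=
\begin{cases}\epsilon\mu_r(U),& r\le k+2,\\ \infty,& r>k+2.\end{cases}
\end{equation}
If the conclusion of (ii) fails, some split $U$ has $\lambda_r(\L^S(\epsilon))<\epsilon\mu_r(U)$ for all $2\le r\le k+2$. By \eqref{eq:limit}, the spectrum of $M_w$ dominates that of $\L^S(\epsilon)$ for large $w$. A monotone test that accepts $\G$ then accepts $\G_{U,w}$, and is not sound.
\end{proof}

Apart from ties, eigenvalues beyond $\lambda_{k+2}$ are thus of no use to a monotone test. However, the number of splits may be exponential. We next remove this enumeration for the threshold tests at a single node.

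Let $S=\{i\}$, and let $U$ be a split with $m$ nodes and weight $s=\sum_{j\in U}a_j$. Put $m'=N-m$, and define the mean weights
\[
\rho=\frac sm,\qquad \rho'=\frac{d-s}{m'} .
\]
In the orthonormal basis $\ones_{\{i\}}$, $\ones_U/\sqrt m$, $\ones_{U'}/\sqrt{m'}$, the compression of $H$ is
\[
\begin{bmatrix}d&-\rho\sqrt m&-\rho'\sqrt{m'}\\-\rho\sqrt m&\rho&0\\-\rho'\sqrt{m'}&0&\rho'\end{bmatrix}.
\]
Since $d=m\rho+m'\rho'$, its characteristic polynomial is $\mu\,q_U(\mu)$, where
\begin{equation}\label{eq:q}
q_U(\mu)=\mu^2-(d+\rho+\rho')\mu+n\rho\rho' .
\end{equation}
Therefore $\mu_2(U)=\mu^-(s,m)$ and $\mu_3(U)=\mu^+(s,m)$, with
\[
\mu^\pm(s,m)=\frac{d+\rho+\rho'\pm\sqrt{(d+\rho+\rho')^2-4n\rho\rho'}}{2}.
\]
Both numbers are positive.

\begin{lemma}\label{lem:bounds}
For $S=\{i\}$, every split satisfies
\begin{align}
\frac{nd}{N}\le\mu_3(U)&\le\min\big\{d+\bar a,\ \sqrt{\Delta+3}\,\|a\|\big\},\label{eq:b3}\\
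\mu_2(U)&\le\min\Big\{\bar a,\ \frac nN(d-\bar a)\Big\},\label{eq:b2}
\end{align}
where $\|a\|^2=\sum_ja_j^2$.
\end{lemma}
\begin{proof}
Name the two sides so that $\rho\ge\rho'$. Then $\rho'\le d/N\le\rho\le\bar a$, and
\[
q_U(\rho)=\rho(N\rho'-d)\le0\le\rho'(N\rho-d)=q_U(d+\rho).
\]
Hence $\mu_2(U)\le\bar a$ and $\mu_3(U)\le d+\bar a$. Also,
\[
\mu_3(U)^2\le\tr H^2=d^2+3\|a\|^2\le(\Delta+3)\|a\|^2 .
\]
The vector $\ones_{\{i\}}-\ones/n\in\W_U$ has Rayleigh quotient $nd/N$, which gives the lower bound. Finally, fix a neighbor of weight $\bar a$, and let $Z$ be the side that does not contain it. The vector $x=\ones_Z-|Z|\ones/n\in\W_U$ is orthogonal to $\ones$. It has $x^THx\le d-\bar a$ and $x^Tx=|Z|(n-|Z|)/n\ge N/n$, which gives the remaining bound.
\end{proof}

Let $s_m$ be the sum of the $m$ largest weights at node $i$, and define
\begin{equation}\label{eq:tau}
\tau_3=\max_{1\le m<\Delta}\mu^+(s_m,m),\quad
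\tau_2=\max_{j\in\N_i}\mu^-(a_j,1).
\end{equation}
Computing both takes one sort and $2\Delta-1$ quadratic equations.

\begin{prop}\label{prop:extremal}
For $S=\{i\}$ and $r\in\{2,3\}$, the maximum of $\mu_r(U)$ over all splits equals $\tau_r$.
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\G$ be a connected undirected graph with $n\ge3$ nodes, let node $i$ have $\Delta\ge2$ neighbors, and let $\epsilon>0$. Then $i$ is not an articulation point if
\begin{equation}\label{eq:test3}
\lambda_3(\L^i(\epsilon))>\epsilon\tau_3,
\end{equation}
or if
\begin{equation}\label{eq:test2}
\lambda_2(\L^i(\epsilon))>\epsilon\tau_2 .
\end{equation}
Neither threshold can be lowered, for any local data or any $\epsilon$. Precisely, for $r\in\{2,3\}$, the supremum of $\lambda_r(\L^i(\epsilon))$ over the connected weighted graphs that have these local data and have $i$ as an articulation point is $\epsilon\tau_r$. If $\Delta\le n-3$, these graphs realize every value in $(0,\epsilon\tau_r)$.
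\end{theorem}
\begin{proof}
At an articulation point, \eqref{eq:upper} and Proposition \ref{prop:extremal} give $\lambda_r(\L^i(\epsilon))\le\epsilon\tau_r$ for $r=2,3$. This proves sufficiency.

Choose a split with $\mu_r(U)=\tau_r$. Node $i$ is an articulation point of $\G_{U,w}$, and $\lambda_r(M_w)\to\epsilon\tau_r$ as $w\to\infty$, by \eqref{eq:limit}. The kernel of $H$ has dimension $n-\Delta$. If this is at least three, then $\lambda_r(M_w)\to0$ as $w\to0$, and continuity in $w$ gives all intermediate values.
\end{proof}

For $\Delta\le n-3$, the last assertion shows that no sound rule based on $\lambda_r$ and the local data, monotone or not, can accept a value in $(0,\epsilon\tau_r)$.

\begin{remark}\label{rem:compare}
By \eqref{eq:b3}, we have $d<\tau_3\le d+\bar a$ for every $n$, and $\tau_3\le\sqrt{\Delta+3}\,\|a\|$. Thus \eqref{eq:old} implies \eqref{eq:test3} whenever $\Delta\le n-3$. With $\sqrt{n+2}$ in place of $\sqrt n$, it always does.
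\end{remark}

\begin{remark}\label{rem:unit}
Sharpness for small $\epsilon$ does not require large weights. The matrix $M_w/\epsilon$ depends only on $w/\epsilon$. For an extremal split and $w=1$, we therefore have $\lambda_r(M_1)/\epsilon\to\tau_r$ as $\epsilon\to0$.
\end{remark}

We turn to necessity. The next theorem says how well connected the reduced graph must be for the tests to succeed. When $i$ has at least three non-neighbors, it also shows that \eqref{eq:test2} is, in this respect, within a factor of two of every sound monotone test.

\begin{theorem}\label{thm:necessary}
In the setting of Theorem \ref{thm:main}, let $\alpha=\lambda_2(\L^{R_i})$.
\begin{enumerate}[(i)]
\item If $\alpha>\epsilon\tau_3$, then \eqref{eq:test3} holds.
\item If $\alpha\ge2\epsilon\tau_2$, then \eqref{eq:test2} holds.
\item Let $\Delta\le n-4$ and $0<\alpha_0<\epsilon\tau_2$. Some graph with the given local data has $\alpha=\alpha_0$ and is rejected by every sound monotone test.
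\end{enumerate}
\end{theorem}
\begin{proof}
Since $\L^i(\epsilon)\succeq\L_0$ and $\lambda_3(\L_0)=\alpha$, (i) follows from Lemma \ref{lem:minmax}.

For (ii), take $x\ne0$ orthogonal to $\ones$. Set $y_j=x_j-x_i$ for $j\ne i$, and $\sigma=\sum_{j\ne i}y_j$. Then $y\ne0$, and
\begin{gather*}
x^Tx=y^Ty-\sigma^2/n,\qquad x^THx=\sum_{j\ne i}a_jy_j^2,\\
x^T\L_0x\ge\alpha\,(y^Ty-\sigma^2/N).
\end{gather*}
Put $E=\sum_{j\ne i}(\tau_2+a_j)y_j^2>0$. Using $\alpha\ge2\epsilon\tau_2$ and then the Cauchy--Schwarz inequality, we get
\begin{align*}
\frac{x^T\L^i(\epsilon)x}{\epsilon}-\tau_2x^Tx
&\ge E-\frac{n+1}{nN}\,\tau_2\sigma^2\\
&\ge E\Big(1-\frac{n+1}{nN}\sum_{j\ne i}\frac{\tau_2}{\tau_2+a_j}\Big).
\end{align*}
By \eqref{eq:b2}, $\tau_2+\bar a\le nd/N$. Consequently
\[
\sum_{j\ne i}\frac{\tau_2}{\tau_2+a_j}\le N-\frac{d}{\tau_2+\bar a}\le N-\frac Nn<\frac{nN}{n+1}.
\]
So $x^T\L^i(\epsilon)x>\epsilon\tau_2\,x^Tx$ for all such $x$, which is \eqref{eq:test2}.

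For (iii), let $\G^{R_i}$ be complete with edge weight $\alpha_0/N$, so that $\alpha=\alpha_0$. Consider the vectors that sum to zero and are supported on $\V\setminus(\N_i\cup\{i\})$. They form a space of dimension at least two, on which $\L^i(\epsilon)$ acts as multiplication by $\alpha_0$. For a split $U$ attaining $\tau_2$, the eigenvalues of $\L^i(\epsilon)$ therefore satisfy
\[
\lambda_2\le\lambda_3\le\alpha_0<\epsilon\mu_2(U)\le\epsilon\mu_3(U).
\]
Theorem \ref{thm:general}(ii) completes the proof.
\end{proof}

The argument for (i) also applies to a set $S$. It shows that \eqref{eq:general} holds with $r=k+2$ for all splits as soon as $\epsilon\lambda_n(H)<\lambda_2(\L^{R_S})$. For single failures we obtain a characterization of biconnectivity.

\begin{coro}\label{cor:biconn}
Let $\G$ be connected and undirected, with $n\ge3$ and all edge weights in $[w_{\min},w_{\max}]$, where $w_{\min}>0$. Let
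\[
0<\epsilon\le\frac{2w_{\min}}{(n-1)^2w_{\max}} .
\]
Then $\G$ is biconnected if and only if every node with at least two neighbors satisfies \eqref{eq:test2}. The same holds for \eqref{eq:test3} if each node instead uses a positive $\epsilon<4w_{\min}/\big((n-1)^2(d+\bar a)\big)$.
\end{coro}
\begin{proof}
Sufficiency is Theorem \ref{thm:main}. If $\G^{R_i}$ is connected, Lemmas \ref{lem:minmax} and \ref{lem:path} give $\alpha\ge4w_{\min}/N^2$. Since $\tau_2\le w_{\max}$ and $\tau_3\le d+\bar a$, Theorem \ref{thm:necessary} applies.
\end{proof}

As observed in \cite{zareh}, a node whose neighbors induce a connected subgraph is not an articulation point, so it may skip the check.

Finally, we drop the symmetry of $A$. There is an arc from $j$ to $l$ when $a_{jl}>0$, and again $\L=\diag(A\ones)-A$. A directed graph is \emph{rooted} if some node can be reached from all the others. This holds exactly when zero is a simple eigenvalue of $\L$, and it is the condition for reaching consensus \cite{ren}. The matrix $\L^i(\epsilon)$ is obtained by scaling all arcs into and out of $i$. We order its eigenvalues by increasing modulus, and put
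\[
\delta=\max\Big\{\sum_ja_{ij},\ \max_ja_{ji}\Big\}.
\]
For undirected graphs, rooted means connected and $\delta=d$, so the threshold $2\epsilon\delta$ is sound by Remark \ref{rem:compare}. Without symmetry, a factor of order $n$ is needed.

\begin{theorem}\label{thm:directed}
Let $\G$ be a rooted directed graph with $n\ge3$ nodes, and let $\epsilon>0$. Then $\G^{R_i}$ is rooted if
\begin{equation}\label{eq:dir}
|\lambda_3(\L^i(\epsilon))|>10\,(n-2)\,\epsilon\delta .
\end{equation}
Conversely, if $\G^{R_i}$ is rooted, then \eqref{eq:dir} holds for all sufficiently small $\epsilon$. For every $n\ge3$ and $\epsilon>0$, the first assertion becomes false if $10$ is replaced by $1/3$, even for strongly connected graphs.
\end{theorem}
\begin{proof}
Write $M=\L^i(\epsilon)$ and $\theta=\epsilon\delta>0$. Suppose that $\G^{R_i}$ is not rooted. Then it has two strongly connected components $C_1,C_2$ that no arc of $\G^{R_i}$ leaves. For each $C\in\{C_1,C_2,\{i\}\}$, the principal submatrix $M_C$ has row sums in $[0,\theta]$.

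Choose $c$ so that $cI-M$ is entrywise nonnegative. The Perron root of $cI-M_C$ lies in $[c-\theta,c]$. Thus $M_C$ has a real eigenvalue in $[0,\theta]$, and all its eigenvalues have nonnegative real parts. For $x>0$ it follows that
\[
\tr(xI+M_C)^{-1}\ge\frac1{x+\theta}.
\]
The terms of the series
\[
(xI+M)^{-1}=\sum_{l\ge0}(x+c)^{-l-1}(cI-M)^l
\]
are entrywise nonnegative. On $C$, their diagonal entries are at least those of the corresponding series for $M_C$. Hence $\tr(xI+M)^{-1}\ge3/(x+\theta)$.

Every eigenvalue $\lambda$ of $M$ has nonnegative real part, so $|x+\lambda|\ge\max\{x,|\lambda|\}$. If $\lambda_3(M)\ne0$, we conclude that
\[
\frac3{x+\theta}\le\frac2x+\frac{n-2}{|\lambda_3(M)|}.
\]
Taking $x=4\theta$ gives $|\lambda_3(M)|\le10(n-2)\theta$. This proves the first assertion.

If $\G^{R_i}$ is rooted, then $\L^i(0)$ has exactly two zero eigenvalues. The left side of \eqref{eq:dir} then has a positive limit as $\epsilon\to0$, which proves the second assertion. The graphs for the third are constructed in the Appendix.
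\end{proof}

\section{Numerical results}\label{sec:examples}
The values in this section are computed from the formulas above.

\begin{example}
Let node $i$ be joined to all other nodes with unit weights. Every split has $\rho=\rho'=1$, so $\tau_3=n$. The threshold in \eqref{eq:old} is $\epsilon\sqrt{n(n-1)}<\epsilon n$. By Remark \ref{rem:unit}, for small $\epsilon$ condition \eqref{eq:old} accepts the common node of two complete graphs, which is an articulation point. The smallest case is the middle node of a path on three nodes, where $\lambda_3=3\epsilon>\sqrt6\,\epsilon$.

The discrepancy comes from the Frobenius norm of $\diag(a)+a\ones^T$, with $a=[a_j]_{j\ne i}$, which is evaluated in the proof in \cite{zareh}. The diagonal entries of this matrix are $2a_j$, so its norm is $\sqrt{n+2}\,\|a\|$.
\end{example}

\begin{example}
Consider a ring of $n=100$ robots with unit weights. Here $d=2$, $\rho=1$, and $\rho'=1/98$, which gives
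\[
\tau_3\approx2.621,\qquad\tau_2\approx0.389 .
\]
The corresponding constants are $\sqrt{200}\approx14.14$ in \eqref{eq:old} and $1$ in Fiedler's bound. As $n\to\infty$, our two constants tend to $(3\pm\sqrt5)/2$.

The reduced graph is a path, with $\alpha\approx1.007\times10^{-3}$. By Theorem \ref{thm:necessary}, condition \eqref{eq:test2} certifies the ring for every $\epsilon\le1.29\times10^{-3}$. On the other hand, $H\preceq3I$ gives $\lambda_3(\L^i(\epsilon))\le\alpha+3\epsilon$. Hence \eqref{eq:old} fails for every $\epsilon\ge9.1\times10^{-5}$.
\end{example}

\section{Conclusions and Future works}\label{sec:concl}
For undirected weighted networks, we determined the least thresholds on $\lambda_2$ and $\lambda_3$ of the perturbed Laplacian that exclude an articulation point, given $n$ and the weights at the node. With weights bounded below and $\epsilon$ in an explicit range, they characterize biconnectivity. We also described the best monotone test up to ties, and found the order in $n$ of the threshold for directed graphs.

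Three questions remain. We have no efficient way to evaluate the joint condition \eqref{eq:general}, in particular for several failures. The best constant in Theorem \ref{thm:directed} is only known to lie between $1/3$ and $10$. Lastly, the new conditions have yet to be combined with an eigenvalue estimator and a motion controller.

\section*{Appendix}
The two deferred arguments are the following.
\begin{enumerate}[a)]
\item We prove Proposition \ref{prop:extremal}, first for $r=3$ and then for $r=2$. Each value in \eqref{eq:tau} comes from a split, so it suffices to show that $\mu_r(U)\le\tau_r$ for all splits.
\item We construct the directed graphs needed in Theorem \ref{thm:directed}.
\end{enumerate}

\subsection*{Maximum of $\mu_3(U)$}
Let the maximum $\mu$ be attained at $U$. Define
\begin{align*}
\Phi(x)&=x^THx-\mu\,x^Tx\\
&=-\mu x_i^2+\sum_{j\ne i}\big(a_j(x_j-x_i)^2-\mu x_j^2\big).
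\end{align*}
Choose a nonzero $x\in\W_U$ with $\Phi(x)=0$, and let $u,u'$ be its values on $U,U'$. Changing a coordinate $x_j$ from $u'$ to $u$ adds $\phi a_j+\psi$ to $\Phi$, where
\[
\phi=(u-x_i)^2-(u'-x_i)^2,\qquad\psi=\mu(u'^2-u^2).
\]
After exchanging the names of the sides if necessary, $\phi\ge0$. Then $(x_i,u)\ne(0,0)$, since otherwise $u'=0$ and $x=0$. The vectors formed below are therefore nonzero.

Suppose that $\psi\ge0$. Giving the value $u$ to all nodes $j\ne i$ produces a vector with $\Phi\ge0$ in the span of $\ones$ and $\ones_{\{i\}}$. On this span, the Rayleigh quotient of $H$ is at most $nd/N$. Hence $\mu\le nd/N\le\tau_3$, by \eqref{eq:b3}.

Suppose that $\psi<0$, and let $m=|U\cap\N_i|$, so that $1\le m<\Delta$. Give the value $u$ to $m$ neighbors of largest weight, and $u'$ to all other nodes $j\ne i$. This changes $\Phi$ by
\[
\phi\Big(s_m-\sum_{j\in U}a_j\Big)+\psi\,(m-|U|)\ge0 .
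\]
Hence $\mu\le\mu^+(s_m,m)\le\tau_3$.

\subsection*{Maximum of $\mu_2(U)$}
If one side of the split is a single node, then $\mu_2(U)\le\tau_2$ by definition. Assume that $m,m'\ge2$, and name the sides so that $\rho\ge\rho'$. For every split and every real $t$, equation \eqref{eq:q} gives
\begin{equation}\label{eq:shift}
q_U(nt)/n=(\rho-t)(\rho'-t)-t(d-Nt).
\end{equation}
Take $t=\mu_2(U)/n>0$. Since $\mu_2(U)\mu_3(U)=n\rho\rho'$ and $\mu_3(U)>d\ge\rho$, we have $t<\rho'$. Put
\[
\beta=\rho-t,\quad\beta'=\rho'-t,\quad b=d-Nt=m\beta+m'\beta' .
\]
Then $\beta\ge\beta'>0$, and \eqref{eq:shift} gives $\beta\beta'=tb$. As $b\ge m\beta$, it follows that $\beta'\ge mt$.

Let $j$ have the largest weight in $U$. Then $\rho\le a_j\le m\rho$, and $\{j\}$ is a split. Set $\omega=(m-1)t\le\beta'$. The number $z=a_j-t$ lies in the interval $[\beta,\,m\beta+\omega]$. We bound the concave function $g(v)=v(b-v)$ at both ends of this interval. At the left end,
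\[
g(\beta)=\beta\big((m-1)\beta+m'\beta'\big)\ge(N-1)\beta\beta' .
\]
At the right end,
\begin{align*}
g(m\beta+\omega)&=mm'\beta\beta'-\omega(m\beta-m'\beta'+\omega)\\
&\ge mm'\beta\beta'-\omega b\\
&=(mm'-m+1)\beta\beta'\ \ge\ (N-1)\beta\beta',
\end{align*}
where the last step is $(m-1)(m'-2)\ge0$. By concavity, $g(z)\ge(N-1)tb$.

Applying \eqref{eq:shift} to the split $\{j\}$, we obtain
\[
q_{\{j\}}(nt)/n=\frac{z(b-z)}{N-1}-tb\ge0 .
\]
Moreover, $nt\le\bar a<\mu^+(a_j,1)$ by Lemma \ref{lem:bounds}. So $nt$ is at most the smaller root of $q_{\{j\}}$, that is, $\mu_2(U)\le\mu^-(a_j,1)\le\tau_2$. This proves Proposition \ref{prop:extremal}.

\subsection*{Directed graphs for Theorem \ref{thm:directed}}
Following the idea in \cite{mehta}, we look for a stochastic matrix whose nontrivial eigenvalues all vanish. Here we need, in addition, every arc at one node to have weight $O(1/n)$.

Let $p=n-2$ and $\xi=3/(p+3)$. Let $\eta\in(0,\xi)$ be the solution of
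\[
\eta^2(1+\eta)^p=\xi^2(1-\xi)^p .
\]
Bernoulli's inequality and $\ln(1+v)\ge2v/(2+v)$, for $v\ge0$, give
\[
(p\eta)^2(1+p\eta)\le9(1+3/p)^{-p-2}<9e^{-3}<0.45 .
\]
Hence $p\eta<3/5$. The number $\kappa=1/\eta-1/\xi-p$ therefore satisfies
\begin{equation}\label{eq:kappa}
1+\kappa=1/\eta-4p/3>p/3 .
\end{equation}
For $l\ge1$, define
\[
c_l=\frac{\xi^2(1-\xi)^{l-1}-\eta^2(1+\eta)^{l-1}}{\xi+\eta}.
\]
Then $c_1=\xi-\eta$, $c_l>0$ for $l\le p$, and $c_{p+1}=0$. Let
\begin{align*}
Q(z)&=\big(1-(1-\xi)z\big)\big(1-(1+\eta)z\big)\\
&=(1-z)^2+(\xi-\eta)z(1-z)-\xi\eta z^2 .
\end{align*}
Summing two geometric series shows that, as formal power series,
\[
\Big(1-\sum_{l\ge1}c_lz^l\Big)Q(z)=(1-z)^2 .
\]
Put $c(z)=\sum_{l=1}^pc_lz^l$ and $\gamma=1-c(1)$. The polynomial $(1-c(z))Q(z)-(1-z)^2$ has degree at most $p+2$. It is divisible by $z^{p+2}$, because $c_{p+1}=0$. Evaluating it at $z=1$ gives
\begin{equation}\label{eq:poly}
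(1-c(z))Q(z)+\xi\eta\gamma z^{p+2}=(1-z)^2 .
\end{equation}
Differentiating \eqref{eq:poly} at $z=1$ gives $c'(1)=\kappa\gamma$.

Define a nonnegative matrix $B$, indexed by $0,\ldots,p$, by
\begin{align*}
(Bv)_0&=(1-\xi+\eta)v_0+\xi\eta\,v_p,\\
(Bv)_1&=v_0+\textstyle\sum_{l=1}^pc_lv_l,\\
(Bv)_l&=v_0+v_{l-1},\qquad2\le l\le p .
\end{align*}
Let $h_0=1$ and $h_l=l+\kappa$ for $l\ge1$. The vector $h$ is positive by \eqref{eq:kappa}, and $Bh=h$. Indeed, row $0$ is the definition of $\kappa$, row $1$ is the identity $c'(1)=\kappa\gamma$, and the other rows are immediate.

We claim that $B$ has no eigenvalue other than $0$ and $1$. Suppose that $v=zBv$ for a complex $z\notin\{0,1\}$, and set $X=zv_0/(1-z)$ and $Y=(v_1-X)/z$. Rows $2,\ldots,p$ give $v_l=X+z^lY$ for $1\le l\le p$. Rows $1$ and $0$ then become
\begin{align*}
\gamma X+(1-c(z))Y&=0,\\
Q(z)X-\xi\eta z^{p+2}Y&=0 .
\end{align*}
By \eqref{eq:poly}, the determinant of this system is $-(1-z)^2\ne0$. Thus $X=Y=0$ and $v=0$, which proves the claim. Since $\tr B=1$, the eigenvalue $1$ is simple.

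The matrix $P=\diag(h)^{-1}B\diag(h)$ is stochastic. Hence $I-P$ is the Laplacian of a directed graph on $\{0,\ldots,p\}$, with spectrum $0,1,\ldots,1$. This graph contains the cycle $0\to p\to\cdots\to1\to0$, so it is strongly connected. The only arc leaving node $0$ has weight $\xi-\eta<3/p$. The arc from $l$ to $0$ has weight $1/(l+\kappa)<3/p$, by \eqref{eq:kappa}.

Add one more node, joined only to node $0$, by arcs of weight $\zeta>0$ in both directions. Let $i=0$, and let $\G$ be obtained by dividing the weights of all arcs at $i$ by $\epsilon$. Then $\G$ has $n$ nodes and is strongly connected, while $\G^{R_i}$ is not rooted. As $\zeta\to0$, the spectrum of $\L^i(\epsilon)$ tends to $0,0,1,\ldots,1$, and $\epsilon\delta$ tends to a limit smaller than $3/p$. For small $\zeta$ we therefore have
\[
|\lambda_3(\L^i(\epsilon))|>\tfrac13(n-2)\,\epsilon\delta ,
\]
which completes the proof of Theorem \ref{thm:directed}.

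\end{document}
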